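# A Short Proof of the Dot Product Bounds under Random Projection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kabán's theorem states that a subgaussian random projection to $k$ dimensions preserves a dot product with the guarantee that the Johnson-Lindenstrauss lemma gives for a distance: each tail has probability below $\exp(-k\epsilon^2/8)$. The original argument writes the dot product as a difference of two dependent squared norms, separates them by a weighted convexity inequality, and optimises two Chernoff parameters.

We give a proof with no such decomposition and no optimisation. We average the error matrix over the failure event and take an eigenvector of the average. One line then derives both tails from the usual moment estimate for a single vector, which we also prove. The argument avoids a step of the original proof that fails for sparse projections. We close with the best possible exponent and an application to margins.

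**Keywords:** Random projection; Dot product; Subgaussian matrices; Conditioning

## 1. INTRODUCTION

Random projection (RP) reduces the dimension of data by multiplying it with a random matrix $R$. The Johnson-Lindenstrauss lemma (JLL) [6, 1, 9] says that this is unlikely to change a given distance by much. Linear classifiers and similarity search need the same assurance for dot products.

The customary derivation applies the JLL more than once and adds up the failure probabilities. It appears in [2] and remains in use [11, Lemma 7], but it leaves a factor of at least 2 in front of the exponential. The Hanson-Wright inequality in the form of [10] also applies, with an unspecified constant in the exponent. For Gaussian matrices there are direct analyses based on rotation invariance [12, 14]. The closest work to ours is Kabán [7, Theorem 2.1], which removes the leading factor for subgaussian matrices. We know of no shorter published proof of that result.

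In this paper we prove it by a different argument. Suppose that the dot product of two unit vectors $x,y$ is overestimated on an event $F$. Then the average of the error matrix $R^TR-\mathrm E[R^TR]$ over $F$ is a symmetric matrix of large norm, so it has an eigenvalue of large modulus. The corresponding eigenvector is *not random*, and its squared length is badly distorted on average over $F$. For a fixed vector, this can only happen if $F$ is rare.

Bounding the probability of an event by conditioning on it is an established device, used by Csiszár [4] and Marton [8]. A related idea is called resilience in robust statistics [13]. The estimate for one vector is also known. Our contribution is to join the two through the eigenvector, which to our knowledge is new for this problem.

Section 2 contains the entire proof. Section 3 compares it with the original and sharpens the exponent, and Section 4 treats margins.

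### 1.1 Background and motivation

**Definition.** A 0-mean random variable $X$ is *subgaussian with parameter* $\sigma^2>0$ if $\mathrm E\,e^{tX}\le e^{\sigma^2t^2/2}$ for all real $t$.

The variance $v$ of such a variable is at most $\sigma^2$. The bounds in [7] are centred at $k\sigma^2x^Ty$, and the remark after Theorem 1.1 of that paper treats $\sigma^2$ as the variance of the entries. We write this convention, $v=\sigma^2$, into the statement. It holds for Gaussian entries, random signs, and the sparse entries of [1].

No valid case is lost by doing so. Fix any entry distribution with $v<\sigma^2$, and take $x=y=e_1$, $d=k+1$ and $0<\epsilon<1-v/\sigma^2$. By the law of large numbers, $\|Re_1\|^2/k\to v<(1-\epsilon)\sigma^2$ in probability. The left side of eq. (1) below therefore tends to 1, while the right side tends to 0. So Theorem 2.1 covers exactly those distributions for which the statement printed in [7] is true.

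The usual route to dot products is the polarisation identity

$$4(Rx)^TRy=\|R(x+y)\|^2-\|R(x-y)\|^2 .$$

The two terms on the right are in general dependent. Dealing with this is what costs the factor 2 in the union bound, and it is the purpose of the extra parameters in [7]. We shall only ever estimate one squared norm.

## 2. A SHORT PROOF OF THE BOUNDS ON THE PROJECTED DOT PRODUCT

**Theorem 2.1** (Kabán [7]). *Let $R$ be a $k\times d$ matrix whose entries are i.i.d., 0-mean and subgaussian, with parameter and variance $\sigma^2$. For all $x,y\in\mathbb R^d$ and $\epsilon\in(0,1)$,*

$$\Pr\{(Rx)^TRy<k\sigma^2x^Ty-\epsilon k\sigma^2\|x\|\|y\|\}<\exp(-k\epsilon^2/8),\tag{1}$$

$$\Pr\{(Rx)^TRy>k\sigma^2x^Ty+\epsilon k\sigma^2\|x\|\|y\|\}<\exp(-k\epsilon^2/8).\tag{2}$$

*Proof.* Both events are empty if $x$ or $y$ is zero. Otherwise rescale so that $\sigma=\|x\|=\|y\|=1$, and put $\Delta=R^TR-kI$. The two events become $\{x^T\Delta y<-k\epsilon\}$ and $\{x^T\Delta y>k\epsilon\}$.

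**Step 1: one vector.** This step is standard; see [5, Section 2.1], and [1, 3] for its ingredients. We show that for every fixed unit vector $u$,

$$\mathrm E\,e^{\lambda u^T\Delta u}\le e^{2k\lambda^2}\qquad\text{whenever }|\lambda|\le 1/4.\tag{3}$$

The coordinates of $Ru$ are $k$ independent copies of $X=\sum_jR_{1j}u_j$, which satisfies $\mathrm EX^2=1$ and $\mathrm E\,e^{tX}\le\prod_je^{t^2u_j^2/2}=e^{t^2/2}$. Since $u^T\Delta u=\|Ru\|^2-k$, it suffices to show that $\mathrm E\,e^{\lambda X^2}\le e^{\lambda+2\lambda^2}$.

For $\lambda\ge0$, let $g$ be a standard Gaussian independent of $X$. Integrating $e^{\sqrt{2\lambda}\,gX}$ in the two possible orders gives

$$\mathrm E\,e^{\lambda X^2}=\mathrm E\,e^{\sqrt{2\lambda}\,gX}\le \mathrm E\,e^{\lambda g^2}=(1-2\lambda)^{-1/2}\le e^{\lambda+2\lambda^2},\tag{4}$$

where the last inequality is $-\log(1-s)\le s+s^2$ for $s\in[0,1/2]$.

In particular, $1+\lambda+\frac{\lambda^2}{2}\mathrm EX^4\le(1-2\lambda)^{-1/2}=1+\lambda+\frac32\lambda^2+O(\lambda^3)$ as $\lambda\downarrow0$, so $\mathrm EX^4\le3$. For $\lambda<0$, the inequality $e^z\le1+z+z^2/2$ for $z\le0$ now gives

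$$\mathrm E\,e^{\lambda X^2}\le1+\lambda+\tfrac32\lambda^2\le e^{\lambda+2\lambda^2}.\tag{5}$$

**Step 2: conditioning.** Let $F$ be either of the two events, and assume $p=\Pr(F)>0$, as otherwise we are done. The matrix $M=\mathrm E[\Delta\mid F]$ is deterministic and symmetric, and $\|M\|\ge|x^TMy|>k\epsilon$. Hence it has a unit eigenvector $u$ with $|u^TMu|>k\epsilon$. Take $\lambda=\pm\epsilon/4$, with the sign of $u^TMu$. By Jensen's inequality and eq. (3),

$$p\,e^{k\epsilon^2/4}\;<\;p\,e^{\lambda u^TMu}\;\le\;p\,\mathrm E\big[e^{\lambda u^T\Delta u}\mid F\big]\;\le\;\mathrm E\,e^{\lambda u^T\Delta u}\;\le\;e^{k\epsilon^2/8}.\tag{6}$$

Thus $p<e^{-k\epsilon^2/8}$. $\square$

The vector $u$ depends on the event $F$ and on the distribution of $R$, but not on the realisation of $R$. This is why eq. (3) applies to it directly.

## 3. DISCUSSION, A COROLLARY, AND LINKS WITH EARLIER PROOFS

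The case $x=y$ of Theorem 2.1 consists of the two tails of the JLL. Any self-contained proof must therefore contain a one-vector estimate for each tail, as our Step 1 does. The saving lies in the rest of the argument.

The proof in [7] polarises both dot products, splits the tolerance between $x+y$ and $x-y$, and applies Markov's inequality. It then introduces a weight $\alpha$ to separate the two terms by convexity, and changes variables to two parameters $\lambda_1,\lambda_2$. It solves a stationary equation for each, checks that the solutions are admissible, and bounds the two resulting terms. Step 2 replaces all of this.

Both proofs use the convexity of the exponential: there it is applied to an average of two terms, and here to the average over $F$. Step 2 also gives both tails and the strict inequality at once. It needs no separate treatment of $x=\pm y$, where one of $\lambda_1,\lambda_2$ is undefined.

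Eq. (5) has no counterpart in [7], but something like it is needed there too. To reach its eq. (13), that proof quotes $\mathrm E\,e^{tX^2/2}\le(1-t)^{-1/2}$ for $t\in[0,1)$, and then uses it at the negative value $t=-\epsilon/(1-\epsilon)$. As Garivier and Pilliat observe in their treatment of the JLL [5], this inequality can fail for negative $t$. For example, the sparse entries of [1] vanish with probability $2/3$. When $x+y$ is a multiple of $e_1$ and $\epsilon=3/4$, the left side exceeds $2/3$ while the right side equals $1/2$. Section 2 shows that the theorem itself is unaffected.

The shorter argument also loses nothing in the exponent.

**Corollary 3.1** (Sharp exponent). *For every $\epsilon>0$, the probabilities in eqs. (1) and (2) are both smaller than $\big((1+\epsilon)e^{-\epsilon}\big)^{k/2}$.*

*Proof.* Keep the notation of Section 2 and let $0<t<1/2$. The comparison in eq. (4) still gives $\mathrm E\,e^{tX^2}\le(1-2t)^{-1/2}$, and eq. (5) holds for all $\lambda<0$. The first three moments of $g^2-2$ are $-1,3,1$, and $e^z\ge1+z+z^2/2+z^3/6$ for all real $z$. Hence

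$$\mathrm E\,e^{-tX^2}\le1-t+\tfrac32t^2\le \mathrm E\,e^{t(g^2-2)}=e^{-2t}(1-2t)^{-1/2}.$$

It follows that $\mathrm E\,e^{\pm t\,u^T\Delta u}\le e^{-kt}(1-2t)^{-k/2}$ for both signs. Step 2 with $|\lambda|=t=\epsilon/(2+2\epsilon)$ now yields

$$p<e^{-kt(1+\epsilon)}(1-2t)^{-k/2}=\big((1+\epsilon)e^{-\epsilon}\big)^{k/2}.\qquad\square$$

This is the Chernoff bound for $\Pr\{\chi_k^2>(1+\epsilon)k\}$, which is the probability in eq. (2) for Gaussian entries and $x=y\neq0$. By Cramér's theorem, the $k$-th root of that probability tends to $((1+\epsilon)e^{-\epsilon})^{1/2}$, so the rate cannot be improved in general. The same expression occurs at an intermediate stage of [7], after the step discussed above.

## 4. AN APPLICATION TO COMPRESSIVE CLASSIFICATION

The generalisation bound of [7, Section 5] requires the probability that a point loses its margin $\rho$ when the classifier $w$ is replaced by $Rw/\|Rw\|$. Numerator and denominator are controlled separately there, and Section 5.1.2 of that paper asks whether the resulting union bound can be avoided. One application of Theorem 2.1 is enough. Below, the class label is absorbed into $x$.

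**Corollary 4.1** (Margin after projection). *Let $R$ be as in Theorem 2.1 with $\sigma^2=1/k$. Let $\|w\|=1$ and $0<\rho<w^Tx$, and let $\theta$ be the angle between $w$ and $x$. Then*

$$\Pr\{(Rw)^TRx\le\rho\|Rw\|\}<\exp\left(-\frac k8\Big(\cos\theta-\frac{\rho}{\|x\|}\Big)^2\right).$$

*Proof.* Dividing $x$ and $\rho$ by $\|x\|$, we may assume $\|x\|=1$. Put $\epsilon=\cos\theta-\rho\in(0,1)$ and $z=x-\rho w/2$. Then $\|z\|^2=1-\rho\cos\theta+\rho^2/4<1$. Since $\|Rw\|\le(1+\|Rw\|^2)/2$, the event in question implies

$$(Rw)^TRz\le\rho/2=w^Tz-\epsilon<w^Tz-\epsilon\|z\|.$$

Now apply eq. (1) to $w$ and $z$. $\square$

Compared with eq. (44) of [7], this removes both the additive term and the factor that inflates $\rho$.

## 5. CONCLUSIONS

We proved Kabán's dot product bounds from first principles, with the same constants and the same range of $\epsilon$, for every entry distribution for which they are true. Beyond the estimate that proves the JLL, the proof needs one eigenvector and one use of Jensen's inequality.

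Step 2 uses nothing about $R$ other than eq. (3). For any other random embedding, a moment generating function bound for squared norms that holds for all unit vectors and both signs of $\lambda$ therefore gives a bound for dot products in the same way.
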